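# ATTRACTING FIXED POINTS OF NEWTON'S METHOD FOR OVERDETERMINED SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dedieu and Shub asked whether an attracting fixed point of Newton's method for an overdetermined analytic system $f$ must be a local minimum of $\|f\|^2$. Here $Df$ is injective with closed image, and we take attracting to mean asymptotically stable. We prove that the answer is yes for finitely many real or complex unknowns, with no assumption on the Hessian, and no on the real Hilbert space $\ell^2$. The positive answer comes from a theorem on analytic gradient iterations: in finite dimension, whatever the step size, a critical point which is not a local minimum is unstable.

## I. Introduction

Newton's method for an overdetermined system, also called the Gauss–Newton method, is used to minimize the residual, but its steps can increase the residual. Dedieu and Shub [5] gave a condition under which a fixed point is both attracting and a local minimum. They asked whether the first property always implies the second. We show that it does in finite dimension, and that it does not in the generality of their paper.

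**A) The affine case.** Let $\mathbb E$ and $\mathbb F$ be real or complex Hilbert spaces, and let $f$ be an analytic map from an open subset of $\mathbb E$ to $\mathbb F$. Assume that $Df(x)$ is injective with closed image, and put

$$N_f(x)=x-Df(x)^\dagger f(x),\qquad F(x)=\tfrac12\|f(x)\|^2 .$$

Gradients and Hessians are taken in the underlying real space. Then $N_f=\mathrm{id}-(Df^*Df)^{-1}\nabla F$, and the fixed points of $N_f$ are the critical points of $F$.

A fixed point $\zeta$ is *stable* if, for each neighborhood $U$ of $\zeta$, all orbits starting close enough to $\zeta$ remain in $U$. It is *attracting* if, in addition, all orbits starting close enough to $\zeta$ converge to $\zeta$.

The derivative at a fixed point is

$$DN_f(\zeta)=I-(Df(\zeta)^*Df(\zeta))^{-1}D^2F(\zeta).$$

It is self-adjoint for the norm $\|Df(\zeta)\dot x\|$. If its spectral radius is less than 1, then $D^2F(\zeta)$ is positive definite. So for linearly attracting points the answer is known; see Dedieu–Kim [4] and Adler et al. [2]. If $\dim\mathbb E<\infty$ and the spectrum lies in $(-1,1]$, then $F$ decreases along nearby orbits, and one can argue as Absil and Kurdyka [1] do for gradient flows.

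The difficult case is the one in which $1$ and $-1$ both belong to the spectrum. For complex systems every degenerate fixed point is of this kind. Indeed

$$DN_f(\zeta)\dot x=-(Df(\zeta)^*Df(\zeta))^{-1}(D^2f(\zeta)\dot x)^*f(\zeta)$$

is conjugate linear in $\dot x$, so its spectrum is symmetric about 0. Take for example

$$f(z)=\left(z,\ 1-\tfrac12z^2+z^4\right),\qquad f:\mathbb C\to\mathbb C^2 .$$

Here $\|f\|^2=1+2(\operatorname{Im}z)^2+\frac14|z|^4+2\operatorname{Re}z^4+O(|z|^6)$ has a strict local minimum at 0. But the imaginary axis is invariant and $N_f(it)=-it(1+\frac52t^2+O(t^4))$. The origin is unstable, and near it the residual increases at each step along this axis.

We write $r_{ess}$ for the essential spectral radius. For a self-adjoint operator, $r_{ess}<1$ means that outside some interval $[-\varrho,\varrho]$ with $\varrho<1$ the spectrum consists of finitely many eigenvalues of finite multiplicity. This holds in finite dimension and for compact operators.

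**Theorem 1.** *Let $f$ be real or complex analytic, and let $\zeta$ be a fixed point of $N_f$ with $Df(\zeta)$ injective with closed image. Suppose that $\dim\mathbb E<\infty$ or, more generally, that $r_{ess}(DN_f(\zeta))<1$.*

1) *If $\zeta$ is stable, it is a local minimum of $\|f\|^2$.*

2) *If $\zeta$ is attracting, it is a strict local minimum of $\|f\|^2$.*

The example shows that the converse fails. A stable point always has $r_{ess}\le1$. In the remaining case $r_{ess}=1$ the conclusion can be false.

**Theorem 2.** *There is a real analytic map $f$ from the open unit ball of the real space $\ell^2$ to a real Hilbert space such that*

1) *$Df(x)$ is injective with closed image for every $x$,*

2) *$0$ is a stable fixed point of $N_f$, and $N_f^k(x)\to0$ whenever $\|x\|\le\frac12$,*

3) *every neighborhood of $0$ contains a point $x$ with $\|f(x)\|<\|f(0)\|$.*

We do not know whether there is a complex analytic example.

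**B) Gradient iterations.** Let $F$ be a real analytic function near a critical point $\zeta$ in a real Hilbert space $\mathbb E$. By a *gradient iteration* for $F$ we mean a map

$$T(x)=x-M(x)\nabla F(x),$$

where $M$ is an analytic family of bounded operators, $M(\zeta)$ is self-adjoint, positive and invertible, and $\|M(x)-M(x)^*\|=O(\|\nabla F(x)\|)$. No bound on the size of $M$ is assumed. Examples are Newton's method, the Levenberg–Marquardt method with a fixed parameter, and gradient descent in an analytic metric with any fixed step.

**Theorem 3.** *Let $T$ be a gradient iteration with $\dim\mathbb E<\infty$ or, more generally, $r_{ess}(DT(\zeta))<1$. If $\zeta$ is not a local minimum of $F$, then $\zeta$ is not stable.*

*If moreover $D^2F(\zeta)\ge0$, there are a rational $\alpha\ge3$, constants $c_1,c_2>0$ and a sequence with $T(x_{k+1})=x_k$ such that, as $k\to\infty$,*

$$\|x_k-\zeta\|\sim c_1k^{-1/(\alpha-2)},\qquad F(\zeta)-F(x_k)\sim c_2k^{-\alpha/(\alpha-2)}.$$

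Josz and Lai [9] prove that stable points of locally Lipschitz semialgebraic functions are local minima, where stability is required for all sufficiently small steps. They compare the orbits with those of the flow. That comparison is not available for one fixed step.

The orbit in Theorem 3 follows a formal invariant curve. Let $F$ be analytic near $0\in\mathbb R^n$, vanish there to order at least 3, and have no local minimum there. The minimum of $F$ on the sphere of radius $r$ is subanalytic in $r$, so

$$\min_{\|x\|=r}F(x)=-cr^\alpha(1+o(1)),\qquad c>0,\quad \alpha\in\mathbb Q,\quad\alpha\ge3. \tag{1}$$

**Theorem 4.** *Let $F$ be as in (1). Let $M$ be a matrix of real formal power series with $M(0)=I$, and let $T=\mathrm{id}-M\nabla F$. There are an integer $p\ge1$ with $p\alpha\in\mathbb Z$, a unit vector $\mathbf e$ and real formal power series*

$$\gamma(z)=z^p\mathbf e+\cdots,\qquad \varphi(z)=z+\frac{c\alpha}{p}z^{1+p(\alpha-2)}+\cdots$$

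*such that $T\circ\gamma=\gamma\circ\varphi$ and $F(\gamma(z))=-cz^{p\alpha}+\cdots$.*

Theorem 4 has several precedents in continuous time. Moussu [14] proved that an analytic gradient has an invariant curve. We need a curve inside $\{F<0\}$, even when the first homogeneous part of $F$ is nonnegative. Kozlov and Palamodov [11] used formal asymptotic solutions to prove instability in mechanics. The closest construction we know is that of Yuan [16], who obtains asymptotic motions for analytic potentials by means of Hahn series and formal invariant curves; see also the recent preprints [17] and [18]. We also use Hahn series, and build the solution by successive minimizations.

López-Hernanz, Ribón, Sanz Sánchez and Vivas [13] construct complex orbits asymptotic to a formal invariant curve of a biholomorphism. We need real orbits of a map which may not be invertible. We obtain them from the symmetry of the Hessian, by Levinson's method [12].

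**C) The multihomogeneous case.** Let $f$ be analytic and multihomogeneous on a product $\mathbb E_1\times\dots\times\mathbb E_k$ of finite dimensional real or complex Hilbert spaces. Represent the points of $\prod\mathbb P(\mathbb E_i)$ by tuples of unit vectors, and let $x^\perp=\prod x_i^\perp$. Then $\|f\|^2$ is a function on $\prod\mathbb P(\mathbb E_i)$. The step $x-(Df(x)|_{x^\perp})^\dagger f(x)$ of [5], followed by normalization of each component, defines a map $N_f$ on this manifold wherever $Df(x)|_{x^\perp}$ is injective.

**Theorem 5.** *Both conclusions of Theorem 1 hold for this map at every fixed point $\zeta$ with $Df(\zeta)|_{\zeta^\perp}$ injective.*

## II. The proof of Theorem 4

Let $K$ be the field of Hahn series $\sum a_q\tau^q$ with real coefficients and well ordered support in $\mathbb Q$. It is real closed, with $\tau$ a positive infinitesimal. By Tarski's principle [3], semialgebraic statements true over $\mathbb R$ are true over $K$. In particular a polynomial attains its minimum on a closed ball of $K^d$, and the usual first and second order conditions hold at an interior minimum.

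Let $v(a)$ be the least exponent occurring in a series or a vector of series, with $v(0)=\infty$. We write $a=O(\tau^q)$ for $v(a)\ge q$. The field $K$ is complete for $v$, and $K_p=\mathbb R((\tau^{1/p}))$ is a closed subfield. The derivation $\theta=\tau\,d/d\tau$ does not decrease $v$, and for real $q$

$$v(a)\ge q\ \Longrightarrow\ v((\theta-q)a)>q. \tag{2}$$

Fix a polynomial $W$ on $K^d$ and a rational $\delta>0$, and let $\mathcal B=\{u:\|u\|\le\tau^\delta\}$. For real $\beta>0$, call $u$ *$\beta$-supported* if $v(u)>\delta$, $v(\nabla W(u))\ge0$ and

$$W(y)\ge W(u)+\langle\nabla W(u),y-u\rangle-\frac{1+\beta}2\|y-u\|^2\qquad(y\in\mathcal B). \tag{3}$$

Let $\Gamma$ be the set of points which are $\beta$-supported for some $\beta$. Applying (3) at two such points gives

$$v(W(u)-W(u'))\ge v(u-u')\qquad(u,u'\in\Gamma). \tag{4}$$

**Lemma 1.** *Let $u$ be $\beta$-supported and $\beta'>\beta$. Let $z,g\in K^d$ satisfy $q=\min(v(z-u),v(g-\nabla W(u)))>\delta$. If $y$ minimizes*

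$$\Phi(y)=W(y)-\langle g,y\rangle+\frac{1+\beta'}2\|y-z\|^2$$

*on $\mathcal B$, then $v(y-u)\ge q$, $\nabla W(y)=g-(1+\beta')(y-z)$, and $y$ is $\beta'$-supported.*

*Proof.* By (3),

$$0\ge\Phi(y)-\Phi(u)\ge\langle\nabla W(u)-g+(1+\beta')(u-z),\,y-u\rangle+\frac{\beta'-\beta}2\|y-u\|^2 .$$

Since $\beta'-\beta$ is a positive real number, the Cauchy–Schwarz inequality gives $v(y-u)\ge q$. Hence $v(y)>\delta$, so $y$ is interior and $\nabla\Phi(y)=0$. This is the formula for $\nabla W(y)$, and it shows that $v(\nabla W(y))\ge0$. The inequality $\Phi\ge\Phi(y)$ on $\mathcal B$ is then (3) for $y$ and $\beta'$. □

Suppose now that $R:\Gamma\to K^d$ satisfies

$$v(R(u)-R(u'))\ge\delta+v(u-u'), \tag{5}$$

and put

$$\mathcal E(u)=(\theta+1)u+\nabla W(u)+R(u).$$

Call $(u,\beta)$ an *approximate solution* if $\beta\ge\delta$, $u$ is $\beta$-supported and $v(\mathcal E(u))>\beta$.

**Lemma 2.** *If $(u,\beta)$ is an approximate solution and $N>\beta$, there is an approximate solution $(u',N)$ with $v(u'-u)>\beta$.*

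*Proof.* Order the approximate solutions by putting $(u_1,\beta_1)\prec(u_2,\beta_2)$ when $\beta_1<\beta_2$ and $v(u_2-u_1)>\beta_1$. We apply Zorn's lemma to those which are $\succeq(u,\beta)$ and have second component at most $N$. Note that if $g=-(\theta+1)z-R(\bar u)$ in Lemma 1, with $\bar u\in\Gamma$, then

$$\mathcal E(y)=(\theta-\beta')(y-z)+R(y)-R(\bar u). \tag{6}$$

Let $(u_i,\beta_i)$ be a nonempty chain with no greatest element, and let $\beta'=\sup\beta_i$. Define $z$ coefficient by coefficient. For $q<\beta'$, its coefficient of $\tau^q$ is that of any $u_i$ with $\beta_i\ge q$. Its other coefficients vanish. The support of $z$ is well ordered, and $v(z-u_i)>\beta_i$ for all $i$.

Choose $j$ with $\beta_j+\delta\ge\beta'$, and put $g=-(\theta+1)z-R(u_j)$. When $\beta_i\ge\beta_j$,

$$g-\nabla W(u_i)=-(\theta+1)(z-u_i)+R(u_i)-R(u_j)-\mathcal E(u_i)$$

has valuation greater than $\beta_i$. Fix one minimizer $y$ of $\Phi$ and apply Lemma 1 with each of these $u_i$. We find that $y$ is $\beta'$-supported and that $v(y-u_i)>\beta_i$ for these $i$, hence for all $i$. Therefore $v(y-z)\ge\beta'$. By (2), (5) and (6), $v(\mathcal E(y))>\beta'$. So $(y,\beta')$ is an upper bound of the chain.

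Let $(u',\beta'')$ be maximal, and suppose $\beta''<N$. Apply Lemma 1 at $u'$ with

$$\beta'=\min(N,v(\mathcal E(u'))),\qquad z=u',\qquad g=\nabla W(u')-\mathcal E(u').$$

Then $v(y-u')\ge\beta'>\beta''$, and (6) with $\bar u=u'$ gives $v(\mathcal E(y))>\beta'$. This contradicts maximality. □

The next lemma is of a known type; see Grigoriev–Singer [6] and van der Hoeven [8]. We include a proof.

**Lemma 3.** *If $y\in K$ and $y,\theta y,\dots,\theta^sy$ are algebraically dependent over $\mathbb R$, then $y\in K_p$ for some $p$.*

*Proof.* We may assume that the support of $y$ is infinite. Let $q_1<q_2<\cdots$ be its successive least elements and $a_k$ the corresponding coefficients. Put $y_k=\sum_{i<k}a_i\tau^{q_i}$. For a real polynomial $Q$ write $Q[y]=Q(y,\theta y,\dots,\theta^sy)$.

Call $Q$ *regular* if $Q[y]\ne0$ and, for some $k$,

$$v(\partial^\nu Q[y])+|\nu|q_k>v(Q[y])\quad\text{for all multi-indices }\nu\ne0 .$$

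The inequalities then hold for all larger $k$. Nonzero constants are regular. By hypothesis some nonzero $Q$ is not regular, and we take one of least degree.

The nonzero first partial derivatives of $Q$ are regular. Hence $b=\min_iv(\partial_iQ[y])$ is finite, and for large $k$

$$v(\partial^\nu Q[y])+|\nu|q_k>b+q_k\qquad(|\nu|\ge2).$$

As $Q$ is not regular, $v(Q[y])\ge b+q_{k+1}>b+q_k$ for large $k$. Taylor's formula at $y$ now gives

$$Q[y_k]=-L(q_k)a_k\tau^{b+q_k}+\text{higher terms}.$$

Here $L(q)=\sum l_iq^i$, where $l_i$ is the coefficient of $\tau^b$ in $\partial_iQ[y]$. The polynomial $L$ is nonzero, so $L(q_k)\neq 0$ for large $k$. For such $k$, $b+q_k$ lies in the group generated by $q_1,\dots,q_{k-1}$.

Thus all the $q_k$ lie in a finitely generated subgroup of $\mathbb Q$, hence in some $\frac1p\mathbb Z$. They therefore tend to infinity and exhaust the support. □

*Proof of Theorem 4.* Let $P$ be a Taylor polynomial of $F$ of order at least $\alpha$. It also satisfies (1). Choose a semialgebraic arc of minimizers of $P$ on small spheres, and rotate so that the arc is tangent to the positive first axis. By Puiseux's theorem there is a rational $\delta\in(0,\frac12]$ with the following two properties. For small $x$,

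$$P(x)\ge-c\|x\|^\alpha-\|x\|^{\alpha+4\delta}. \tag{7}$$

For each small $\tau>0$ there is $u_*\in\mathbb R^{n-1}$ with

$$\|u_*\|\le\tau^{4\delta},\qquad P(\tau,\tau u_*)\le-c\tau^\alpha+\tau^{\alpha+4\delta}. \tag{8}$$

Both statements transfer to $K$. We take $d=n-1$ and

$$W(u)=\frac{P(\tau,\tau u)}{c\alpha\tau^\alpha}.$$

*The invariance equation.* Let $G=M^{-1}$. We look for $u=O(\tau^\delta)$ and $\rho=1+O(\tau^\delta)$ such that $x=\tau(1,u)$ and the derivation $\mathcal D=c\alpha\rho\,\tau^{\alpha-2}\theta$ satisfy

$$G(x)(e^{\mathcal D}-1)x+\nabla F(x)=0. \tag{9}$$

The series converge because $v(x)=1$ and $\mathcal D$ raises valuations by at least $\alpha-2\ge1$. Put $\dot u=(\theta+1)u$ and

$$Z(u,\rho)=\frac{G(x)(e^{\mathcal D}-1)x-\mathcal Dx+\nabla(F-P)(x)}{c\alpha\tau^{\alpha-1}} .$$

Inspection of each term gives

$$v(Z)\ge1,\qquad v(Z(u,\rho)-Z(u',\rho'))\ge1+\min(v(u-u'),v(\rho-\rho')). \tag{10}$$

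Divide (9) by $c\alpha\tau^{\alpha-1}$, then take its last $n-1$ components and its scalar product with $(1,\dot u)$. Since $\theta x=\tau(1,\dot u)$ and $\langle\nabla P(x),\theta x\rangle=\theta(P(x))$, we get the equivalent system

$$\rho\dot u+\bar Z(u,\rho)+\nabla W(u)=0, \tag{11}$$

$$\rho=-(\theta+\alpha)w-\rho\|\dot u\|^2-\langle Z(u,\rho),(1,\dot u)\rangle . \tag{12}$$

Here $w=W(u)$, and $\bar Z$ denotes the last $n-1$ components of $Z$.

Regard $w$ for the moment as an independent variable, with

$$u=O(\tau^\delta),\qquad w=-1/\alpha+O(\tau^\delta). \tag{13}$$

By (10), the right side of (12) is a contraction of the set $\{\rho=1+O(\tau^\delta)\}$. Its fixed point $\rho(u,w)$ changes by $O(\tau^q)$ when $(u,w)$ does. Put

$$R(u,w)=(\rho(u,w)-1)\dot u+\bar Z(u,\rho(u,w)).$$

Then $R=O(\tau^{2\delta})$, and $R$ changes by $O(\tau^{q+\delta})$ when $(u,w)$ changes by $O(\tau^q)$. Equation (9) reduces to

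$$\mathcal E(u)=(\theta+1)u+\nabla W(u)+R(u,W(u))=0,$$

for $u$ such that $(u,W(u))$ satisfies (13).

*A solution in $K$.* By (7) and (8) there is a real $C$ with

$$W(u)\ge-\frac1\alpha-\frac12\|u\|^2-C\tau^{4\delta}\quad(u\in\mathcal B),\qquad W(u_*)\le-\frac1\alpha+C\tau^{4\delta}.$$

Let $u_0$ minimize $W(u)+\frac{1+\delta}2\|u\|^2$ on $\mathcal B$. Comparison with $u_*$ gives $u_0=O(\tau^{2\delta})$ and $W(u_0)=-1/\alpha+O(\tau^{4\delta})$. Thus $u_0$ is interior, $\nabla W(u_0)=-(1+\delta)u_0$, and $u_0$ is $\delta$-supported.

By (4), $(u,W(u))$ satisfies (13) for every $u\in\Gamma$, and $R(u,W(u))$ satisfies (5). Also $\mathcal E(u_0)=O(\tau^{2\delta})$. So $(u_0,\delta)$ is an approximate solution.

Lemma 2 gives an approximate solution $(u_1,\beta)$ with $\beta=\alpha+1$. Applying it repeatedly with $N=\beta+1,\beta+2,\dots$ gives a Cauchy sequence. Its limit $u$ satisfies

$$\mathcal E(u)=0,\qquad v(u-u_1)>\beta .$$

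*The exponents up to $\beta$.* In (9), replace $F$, $G$ and the exponential by their Taylor polynomials of a large order $J$, keeping the same $P$. The estimates (10) remain true, and $Z$, $\rho$ and $R$ change by $O(\tau^{\beta+1})$. So $(u_1,\beta)$ is an approximate solution of the truncated problem as well. That problem therefore has a solution $\tilde u$ with $v(\tilde u-u_1)>\beta$. Let $\tilde x$ and $\tilde{\mathcal D}$ correspond to it.

The truncated equation expresses $\tilde{\mathcal D}^J\tilde x$ rationally in $\tilde x,\dots,\tilde{\mathcal D}^{J-1}\tilde x$. The field generated over $\mathbb R$ by the coordinates of these vectors is thus finitely generated and invariant under $\tilde{\mathcal D}$. It contains $\tau$ and the coordinates of $\tilde u$, and it is invariant under $\theta=(\tau/\tilde{\mathcal D}\tau)\tilde{\mathcal D}$. By Lemma 3, $\tilde u\in K_p^d$ for some $p$, and we may assume $p\alpha\in\mathbb Z$. In particular the exponents of $u$ up to $\beta$ lie in $\frac1p\mathbb Z$.

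*The remaining exponents.* Suppose that $u$ has a least exponent $q\notin\frac1p\mathbb Z$. Then $q>\beta$. Write $u=u'+h$ with $u'\in K_p^d$ and $v(h)=q$. The entries of $\mathcal E(u')$ and of $H=D^2W(u')$ lie in $K_p$.

The coefficients of $W$ are $O(\tau^{-\alpha})$, and $v(\nabla W(u))\ge0$. Hence

$$W(u)-W(u')=O(\tau^q),\qquad \nabla W(u)-\nabla W(u')=Hh+O(\tau^{q+1}),\qquad H=D^2W(u_1)+O(\tau).$$

By (3), $D^2W(u_1)\ge-(1+\beta)I$. So $(q+1)I+H\ge\frac{q-\beta}2I$, and this matrix has an inverse with entries of nonnegative valuation. From $\mathcal E(u)=0$ and (2) we obtain

$$h=-((q+1)I+H)^{-1}\mathcal E(u')+\text{terms of exponent}>q .$$

The right side has no term in $\tau^q$, a contradiction.

Thus $u\in K_p^d$ and $\rho\in K_p$. Put $z=\tau^{1/p}$, $\gamma(z)=x$ and $\varphi(z)=e^{\mathcal D}z$. We have $\mathcal D=\frac{c\alpha}p\rho\,z^{1+p(\alpha-2)}\frac d{dz}$, and $e^{\mathcal D}$ acts on $\mathbb R[[z]]$ by substitution of $\varphi$. So (9) says that $\gamma\circ\varphi=T\circ\gamma$. Finally $F(x)=c\alpha\tau^\alpha W(u)+O(\tau^{\alpha+1})=-c\tau^\alpha+\cdots$. □

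## III. The proofs of Theorems 1, 3 and 5

Let $T$ and $\zeta$ satisfy the hypotheses of Theorem 3, with $\zeta$ not a local minimum. After a translation and the linear change of variable $M(\zeta)^{1/2}$, we may assume that $\zeta=0$, $F(0)=0$ and $M(0)=I$. Then $DT(0)=I-H$ with $H=D^2F(0)$.

**Lemma 4.** *If $H\ge0$, the conclusion of Theorem 4 holds for $T$ and $F$, for some $c>0$ and some rational $\alpha\ge3$, with the coefficients of $\gamma$ in $\mathbb E$.*

*Proof.* The kernel $\mathbb E_0$ of $H$ is finite dimensional, and $H$ restricts to a positive invertible operator $H_1$ on $\mathbb E_0^\perp$. Write points as $(x,w)\in\mathbb E_0\oplus\mathbb E_0^\perp$. Let $w_0(x)=O(\|x\|^2)$ be the analytic solution of $\nabla_wF=0$, and put $F_0(x)=F(x,w_0(x))$. Near the origin $F(x,w)\ge F_0(x)$. So $F_0$ has no local minimum at 0, and it vanishes there to order at least 3. Taylor's formula in $w$ gives

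$$\nabla F(x,w)=Q(x,w)\big(\nabla F_0(x),\,w-w_0(x)\big),$$

with $Q$ analytic and $Q(0)=\operatorname{diag}(I,H_1)$.

There is a formal graph $w=h(x)$, of order at least 2, invariant under $T$. Indeed, in degree $j$ the invariance equation expresses $H_1h_j$ in terms of $h_2,\dots,h_{j-1}$. On this graph the displacement $T-\mathrm{id}$ is

$$(\Delta,\ h(x+\Delta)-h(x))=(\Delta,L\Delta),$$

with formal series $\Delta(x)$, $L(x)$ and $L(0)=0$. Therefore

$$(\nabla F_0,\ h-w_0)=-(MQ)^{-1}(\Delta,L\Delta).$$

The first component shows that $\Delta=-M_0\nabla F_0$ for a formal matrix $M_0$ with $M_0(0)=I$. Apply Theorem 4 to $x+\Delta(x)$ to get $\gamma_0$ and $\varphi$, and put $\gamma=(\gamma_0,h\circ\gamma_0)$. Then $T\circ\gamma=\gamma\circ\varphi$.

Along the curve, $\Delta=O(z^{p(\alpha-1)})$. By the second component the same is true of $h-w_0$. Hence $F\circ\gamma-F_0\circ\gamma_0=O(z^{2p(\alpha-1)})$, and $2(\alpha-1)>\alpha$. □

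**Lemma 5 (Rellich, Kato).** *Let $S(z)$ be an analytic family of bounded self-adjoint operators on $\mathbb E$, for real $z$ near 0, with $r_{ess}(S(0))<1$. There are a splitting $\mathbb E=\mathbb R^s\oplus\mathbb E'$ and an analytic family of invertible operators conjugating $S(z)$, for small $z$, to*

$$\operatorname{diag}(\lambda_1(z),\dots,\lambda_s(z),S'(z)),\qquad\|S'(0)\|<1 .$$

See [10], Sections II.6, VII.1 and VII.3.

*Proof of Theorem 3.* If $H$ is not positive semidefinite, then $DT(0)$ has spectral radius greater than 1. A fixed point of a $C^2$ map with this property is unstable ([7], Theorem 5.1.5).

Assume $H\ge0$, and take $\gamma$ and $\varphi$ from Lemma 4. Let $b=p(\alpha-2)$ and $N=p\alpha+1$. Replace $\gamma$ and $\varphi$ by polynomial truncations of high order, which keep the leading terms of $\gamma$, $\varphi-z$ and $F\circ\gamma$ and satisfy

$$T(\gamma(z))-\gamma(\varphi(z))=O(z^{N+b+1}).$$

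From now on $z$ is a small positive real number. Choose $z_0$ and define $z_k\downarrow0$ by $\varphi(z_{k+1})=z_k$. Telescoping gives

$$\sum_{k\ge1}z_k^{b+1}=O(z_0),\qquad z_k^{-b}\sim c\alpha(\alpha-2)k. \tag{14}$$

We have $\nabla F(\gamma)=-M^{-1}(T(\gamma)-\gamma)=O(z^{b+1})$. So, if $A(z)$ is the self-adjoint part of $M(\gamma(z))$,

$$DT(\gamma(z))=I-A(z)D^2F(\gamma(z))+O(z^{b+1}).$$

The main term is conjugate, by $A^{1/2}$, to the self-adjoint analytic family $I-A^{1/2}D^2F(\gamma)A^{1/2}$. By Lemma 5 there is an analytic invertible $V(z)$ such that

$$\Lambda(z)=\left(\frac z{\varphi(z)}\right)^NV(z)^{-1}\big(I-A(z)D^2F(\gamma(z))\big)V(z)$$

is block diagonal. It has finitely many analytic scalar blocks and one block of norm less than 1. By analyticity, for small $z_0$ each block $\Lambda_i$ is of one of two kinds:

1) $\|\Lambda_i(z)\|\le1$ on all of $(0,z_0]$;

2) $\Lambda_i$ is scalar and $|\Lambda_i(z)|>1$ on all of $(0,z_0]$.

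Give $\mathbb E$ the maximum of the norms of the blocks. We look for an orbit of the form

$$x_k=\gamma(z_k)+z_k^NV(z_k)y_k,\qquad\|y_k\|\le1 .$$

The equation $T(x_{k+1})=x_k$ becomes

$$y_k=\Lambda(z_{k+1})y_{k+1}+\Phi(z_{k+1},y_{k+1}). \tag{15}$$

Here $\Phi$ and $D_y\Phi$ are $O(z^{b+1})$, uniformly for $\|y\|\le1$. Indeed the error of invariance contributes $O(z^{b+1})$, we have $V(\varphi(z))^{-1}V(z)=I+O(z^{b+1})$, and the nonlinear terms contribute $O(z^N)$ with $N\ge b+1$.

For blocks of the first and of the second kind, respectively, consider

$$y_{k,i}=\sum_{j>k}\Lambda_i(z_{k+1})\cdots\Lambda_i(z_{j-1})\,\Phi_i(z_j,y_j),$$

$$y_{k,i}=-\sum_{j=1}^k\big(\Lambda_i(z_j)\cdots\Lambda_i(z_k)\big)^{-1}\Phi_i(z_j,y_j).$$

These equations imply (15). Every coefficient of $\Phi_i$ has norm at most 1. By (14), for small $z_0$ the right sides define a contraction of the closed unit ball of $\ell^\infty(\mathbb E)$. Its fixed point gives the orbit.

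We have $\|x_k\|\sim \mathrm{const}\cdot z_k^p$ and, since $N>p\alpha$, $F(x_k)\sim-cz_k^{p\alpha}$. With (14) this gives the stated rates. Finally $x_k\to0$ while $T^k(x_k)=x_0\ne0$, so 0 is not stable. □

*Proof of Theorem 1.* On the underlying real space, $N_f$ is a gradient iteration with $M=(Df^*Df)^{-1}$. So 1) follows from Theorem 3. A local minimum which is not strict is a limit of other local minima. These are fixed points of $N_f$, so it cannot be attracting. □

*Proof of Theorem 5.* Work in a real analytic chart. The tangent step is $s(x)=-A(x)\nabla F(x)$, where $A(x)^{-1}$ is the matrix of the positive definite form $\|Df(x)\dot x\|^2$, $\dot x\in x^\perp$. The new point is $x+s+B(x,s)(s,s)$, with $B$ an analytic family of bilinear maps. So $N_f$ is a gradient iteration with $M=(I+B(x,s)(s,\cdot))A$. We conclude as for Theorem 1. □

## IV. The proof of Theorem 2

We build a gradient iteration whose function has a valley of negative values at a small distance $r$ from the origin, and whose orbits nevertheless return to the origin. Moving along the valley excites variables with multiplier near $-1$, and their oscillation drives the orbit out of the valley. We then take a direct sum over $r\to0$.

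We first show how to realize such iterations as Newton's method. Call a map $u$ from the open unit ball of a real Hilbert space to a real Hilbert space *admissible* if it extends to a bounded holomorphic map on the complex unit ball. Let $|u|_\infty$ be the supremum of the norm of the extension. We write $\|du\|^2$ for the quadratic form $\dot z\mapsto\|Du(z)\dot z\|^2$. The construction in 2) below is modeled on Nash's twist [15].

**Lemma 6.** *Let $\mathbb E=X\oplus Y\oplus Y'$ be an orthogonal sum with $\dim X<\infty$, and write $z=(x,y,y')$. Let $P$ and $q$ be polynomials on $X\times\mathbb R$ and on $X$.*

1) *There is an admissible $u$ with $\|du\|^2=\|dz\|^2$ and $\|u\|^2=\mathrm{const}+P(x,\|y\|^2)$.*

2) *There are $C>0$ and an admissible $u$ of constant norm with $\|du\|^2=C\|dz\|^2+q(x)\|dy\|^2$.*

*Proof.* Let $p$ be a real polynomial of one variable. Let $g$ be holomorphic near the closed unit disc and real on the real axis, with $\operatorname{Re}g>0$. For large $C$ put

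$$\varrho=\sqrt{C+p},\qquad\vartheta'=\frac{\sqrt{g-\varrho'^2}}{\varrho},\qquad \chi_{g,p}=\varrho(\cos\vartheta,\sin\vartheta).$$

This plane curve is admissible, with $\|\chi_{g,p}'\|^2=g$ and $\|\chi_{g,p}\|^2=C+p$.

Let $s=\|y\|^2$, $g(s)=\frac1{32}-\frac s{64-16s}$ and $p(s)=\frac{s^2}8-s$. Direct computation shows that the admissible map

$$y\mapsto\Big(\sqrt{1-s/4}\;y,\ \ \frac{y\otimes y}{\sqrt8},\ \ \chi_{g,p}(s)\Big)$$

has constant norm and quadratic form $\|dy\|^2-ds^2/32$.

Every polynomial is a sum of polynomials in linear forms, so $P(x,s)=\sum p_j(\ell_j(x,s))$. Rescale the forms and add further ones with $p_j=0$, so that $\sum\ell_j^2=\|x\|^2+s^2/32$ and $|\ell_j|<1$ on the complex ball. Appending the curves $\chi_{1,p_j}(\ell_j)$ to the map above proves 1) when $Y'=0$. In particular every real Hilbert space $\mathbb H$ has an admissible isometric immersion $S_{\mathbb H}$ of constant norm. Appending $S_{Y'}$ gives 1) in general.

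For 2), write $q=\sum q_j(\ell_j(x))$ with $\sum\ell_j^2=\|x\|^2$. Let $n_0=\|S_Y\|^2$. For large $C$, consider

$$\Big(\sqrt{C+q_j(\ell_j)}\;S_Y(y),\ \ \chi_{g_j,-n_0q_j}(\ell_j)\Big),\qquad g_j=1-\frac{n_0q_j'^2}{4(C+q_j)} .$$

This map has constant norm. Since $\langle S_Y,dS_Y\rangle=0$, its quadratic form is $d\ell_j^2+(C+q_j(\ell_j))\|dy\|^2$. Take the direct sum over $j$, and append multiples of $S_X$ and $S_{Y'}$ to make the constants equal. □

We now define one summand. Let $r=1/J$ for an integer $J\ge32$. The variable is $z=(\xi,w,y)\in\mathbb R^2\oplus\ell^2$, in the region $\Omega$ where $|\xi|,|w|,\|y\|\le1$. For $0\le\varepsilon\le1$, and numbers $\kappa_l>0$ with $\sum_{l\ge1}l\kappa_l\le\frac12$, put

$$B(w)=\frac{(w-r)^3(3w-7r)}{12},\qquad \psi_\varepsilon(\xi)=\int_0^\xi t\Big(\varepsilon+\prod_{j=1}^J(t^2-j^2r^2)^2\Big)dt,$$

$$\Psi(t,y)=t+\sum_{l\ge1}\kappa_lt^ly_l .$$

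We have $B'=(w-r)^2(w-2r)$, and $B<0$ exactly on $(r,7r/3)$. The function $\psi_\varepsilon$ is even, with values in $[0,1]$. For $0\le t\le1$ we have $\frac12\le\partial_t\Psi\le\frac32$ and $0\le\Psi\le\frac32t$.

Choose $\sigma\in(0,1)$ and then $d\in(0,r/2)$ with

$$2\sigma r^2+B(2r)\psi_0(r)<0,\qquad|B'|\le\sigma r/6\ \text{ on }[r-d,r+d]. \tag{16}$$

By Weierstrass' theorem there is a polynomial $a(\xi,w)$, even in $\xi$, such that on $[-1,1]^2$:

- $|a|\le3r^2/4$;
- $a\le-r^2/4$ if $w\le r$, or if $\xi$ is an odd multiple of $r$;
- $a\ge r^2/4$ if $\xi$ is an even multiple of $r$ and $r+d\le w\le2r$.

In particular $a-w^2\le-r^2/4$ on the square. For small $\eta,\mu>0$ let

$$F_r=(1+\mu w^2)\|y\|^2+\mu\eta\Big(\frac{\sigma w^2}2+B(w)\Psi(\psi_\varepsilon(\xi),y)\Big),\qquad m=(1+\mu w^2)(1-\mu a).$$

By (16), $F_r(r,2r,0)<0=F_r(0)$.

Let $T_r$ be the gradient iteration of $F_r$, with unit step, in the metric $d\xi^2+dw^2+m\|dy\|^2$. With $t=\psi_\varepsilon(\xi)$ and $\lambda=(1+\mu a)/(1-\mu a)$, it is

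$$\begin{aligned}\xi^+&=\xi-\mu\eta\,B(w)\,\partial_t\Psi\;\psi_\varepsilon'(\xi),\\ w^+&=w-2\mu w\|y\|^2-\mu\eta\,(\sigma w+B'(w)\Psi),\\ y_l^+&=-\lambda y_l-\mu\eta\,\kappa_lB(w)t^l/m .\end{aligned} \tag{17}$$

We fix a small $\eta$, and then take $\mu$ small. The following three properties then hold on $\Omega$, for all $\varepsilon$ and $\kappa_l$ as above.

**(a)** $|\xi^+-\xi|\le\min\big(\frac12|\xi|,\ \frac r4,\ \varepsilon+\frac12\operatorname{dist}(\xi,r\mathbb Z)\big)$.

This holds because $|\psi_\varepsilon'|\le2|\xi|$ and $\psi_0'$ vanishes at the multiples of $r$ in $[-1,1]$.

**(b)** $w^+\le w-\mu\eta\sigma r/4$ on $[r-d,r+d]\cup[2r,1]$. Moreover an interval $[w_1,w_2]\subset[-1,1]$ is mapped into itself if $w_1\le0$ and either $w_2=r$ or $w_2\ge2r$.

The first assertion follows from (16) and the sign of $B'$. For the second, $w^+$ is an increasing function of $w$, and $w^+\ge w$ for $w\le0$.

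**(c)** The quantity $U=w^2+\|y\|^2$ satisfies $U^+\le U+r^2$, and $U^+\le U$ when $\|y\|\ge r$.

Indeed (17) gives $U^+-U\le4\mu(a-w^2)\|y\|^2+C\mu(\eta+\mu)$ with $C$ absolute, and it suffices to have $C(\eta+\mu)\le r^4$.

By (b) and (c), as long as an orbit remains in $\Omega$,

$$|w_k|\le\max(|w_0|,2r),\qquad U_k\le U_0+6r^2. \tag{18}$$

So an orbit with $\|z_0\|\le\frac12$ stays in $\Omega$ as long as $|\xi_k|\le1$. The sign of $\xi$ is preserved by (a). By symmetry we consider only $\xi\ge0$.

**Lemma 7.** *Fix $\eta$, $\mu$ and the $\kappa_l$, and let $j\ge1$ be odd with $j+2<J$. If $\varepsilon>0$ is small enough, no orbit with $\|z_0\|\le\frac12$ and $0\le\xi_0\le jr$ reaches $\xi\ge(j+2)r$.*

*Proof.* Suppose there are such orbits for a sequence $\varepsilon\to0$. Stop each one when it first reaches $\xi\ge(j+2)r$. Renumber it so that time 0 is the first time with $\xi\ge(j+\frac12)r$. At that time $\xi\le(j+\frac34)r$.

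By (a), for $i=j$ and $i=j+1$ the excess $e=\max(\xi-ir,0)$ satisfies $e^+\le\frac32e+\varepsilon$. So the numbers of steps before and after time 0 both tend to infinity.

The last step increases $\xi$, so it starts with $w>r$. By (b), $w>r$ at all earlier times. Again by (b), $w>2r$ can hold only during a bounded number of initial steps, and $w\le r+d$ only during a bounded number of final steps.

Pass to a subsequence along which $\xi_k$, $w_k$ and $y_{k,l}$ converge for every $k\in\mathbb Z$ and every $l$. The limits satisfy $r+d\le w_k\le2r$, $|y_{k,l}|\le1$ and

$$c\,\psi_0'(\xi_k)\le\xi_{k+1}-\xi_k\le\tfrac12\operatorname{dist}(\xi_k,r\mathbb Z)$$

for some $c>0$. Hence $\xi_k$ increases strictly from $jr$ to $(j+1)r$ as $k$ runs from $-\infty$ to $+\infty$. The numbers $t_k=\psi_0(\xi_k)$ are therefore positive and distinct. The third equation of (17) also passes to the limit.

By the choice of $a$, we have $\limsup_{k\to-\infty}\lambda_k<1<\liminf_{k\to+\infty}\lambda_k$. Define $\pi_0=1$ and $\pi_{k+1}=-\pi_k/\lambda_k$. This sequence decays exponentially in both directions, and

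$$\pi_{k+1}y_{k+1,l}-\pi_ky_{k,l}=-\mu\eta\kappa_l\,b_kt_k^l,\qquad b_k=\pi_{k+1}B(w_k)/m_k\ne0 .$$

Summing over $k$ gives $\sum_kb_kt_k^l=0$ for every $l\ge1$. So the finite signed measure $\sum b_kt_k\delta_{t_k}$ on $[0,1]$ annihilates all polynomials, and must vanish. But its atoms are distinct and have nonzero mass. □

**Lemma 8.** *Fix $\eta$, $\mu$ and the $\kappa_l$. For small $\varepsilon>0$ we have $\|DT_r(0)\|<1$, and every orbit with $\|z_0\|\le\frac12$ satisfies*

$$\|z_k\|^2\le2\|z_0\|^2+38r^2,\qquad z_k\to0 .$$

*Proof.* Take $\varepsilon$ so small that Lemma 7 holds for all its values of $j$. With the least odd $j\geq 1$ such that $jr\ge\xi_0$, it gives $\xi_k<\xi_0+4r$. Together with (18) this proves the bound.

By (b), either $w_k\le r$ for all large $k$, or $r<w_k\le2r$ for all large $k$. So $\xi_k$ is eventually monotone and has a limit $\xi_\infty$. If $\xi_\infty>0$, then $\psi_\varepsilon'(\xi_\infty)>0$, and (17) forces $B(w_k)\to0$. This means $w_k\to r$, which contradicts (b). Hence $\xi_k\to0$.

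Now (17) gives $|w_{k+1}|\le(1-\mu\eta\sigma)|w_k|+o(1)$, so $w_k\to0$. Then $\lambda_k\to\lambda(0,0)<1$ and $\|y_{k+1}\|\le\lambda_k\|y_k\|+o(1)$, so $y_k\to0$.

Finally $DT_r(0)$ is diagonal, with entries $1-\mu\eta B(0)\psi_\varepsilon''(0)$, $1-\mu\eta\sigma$ and $-\lambda(0,0)$. All three lie in $(-1,1)$. □

*Proof of Theorem 2.* Let $r_n=2^{-n-4}$ for $n\ge1$. Let $\mathbb E\cong\ell^2$ be the Hilbert sum of copies of $\mathbb R^2\oplus\ell^2$, with components $z^{(n)}$. On the $n$th copy we take the iteration above with $r=r_n$. We first fix $\sigma$, $d$, $a$ and $\eta$. Then

$$2F_r-2\|y\|^2=\mu\big(2w^2\|y\|^2+\eta\sigma w^2+2\eta B\psi_\varepsilon\big)+\sum_l\mu\kappa_l\big(2\eta B\psi_\varepsilon^ly_l\big),$$

$$m-1=\mu(w^2-a)+\mu^2(-w^2a).$$

Expand in powers of $\varepsilon$. This writes both expressions as sums of polynomials independent of $\mu$, $\kappa_l$ and $\varepsilon$, with positive weights. There are finitely many terms of weight at most $\mu$ and, for each $l$, finitely many more of weight at most $\kappa_l$.

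Apply Lemma 6 on $\mathbb E$ to each polynomial, using 1) for the first expression and 2) for the second. For the terms containing $y_l$, include that coordinate in $X$. Multiply each map by the square root of its weight and take the direct sum. If $\mu$ and the $\kappa_l$ are small enough, then for every $\varepsilon\in(0,1]$ we get an admissible $u_n$ with

$$\|u_n\|^2=\mathrm{const}+2F_{r_n}(z^{(n)})-2\|y^{(n)}\|^2,\qquad\|du_n\|^2=C_n\|dz\|^2+(m_n-1)\|dy^{(n)}\|^2,$$

and $C_n+|u_n|_\infty^2\le2^{-n-1}$. We choose $\varepsilon$ last, by Lemma 8.

Let $C=\sum C_n\le\frac12$. By Lemma 6 there is an admissible $u_0$ with

$$\|du_0\|^2=\|dz\|^2,\qquad \|u_0\|^2=\mathrm{const}+\frac2{1-C}\sum_n\|y^{(n)}\|^2 .$$

The map $f=(\sqrt{1-C}\,u_0,u_1,u_2,\dots)$ is admissible, and

$$\tfrac12\|f\|^2=\mathrm{const}+\sum_nF_{r_n}(z^{(n)}),\qquad\|df\|^2=\sum_n\Big((d\xi^{(n)})^2+(dw^{(n)})^2+m_n\|dy^{(n)}\|^2\Big).$$

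Since $m_n\ge\frac12$, assertion 1) holds, and $N_f$ is the direct sum of the maps $T_{r_n}$.

Let $\|z\|\le\frac12$. Since $38\sum r_n^2<\frac12$, Lemma 8 shows that the orbit of $z$ stays in the open unit ball. Each component tends to 0, and the squared norms of the components are dominated by a summable sequence. Hence $N_f^k(z)\to0$.

For stability, fix $n_0$. If $\|z\|$ is small enough, the first $n_0$ components are contracted at each step, so for all $k$

$$\|N_f^k(z)\|^2\le2\|z\|^2+38\sum_{n>n_0}r_n^2 .$$

Taking $n_0$ large and then $\|z\|$ small proves 2).

Finally, the point with $n$th component $(r_n,2r_n,0)$ and all other components zero has norm $\sqrt5\,r_n$, and its residual is smaller than that of the origin. This proves 3). □

## References

[1] Absil, P.-A., and K. Kurdyka, *On the stable equilibrium points of gradient systems*, Systems Control Lett. **55**, 573–577 (2006).

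[2] Adler, R., J.-P. Dedieu, J. Margulies, M. Martens, and M. Shub, *Newton's method on Riemannian manifolds and a geometric model for the human spine*, IMA J. Numer. Anal. **22**, 359–390 (2002).

[3] Bochnak, J., M. Coste, and M.-F. Roy, *Real Algebraic Geometry*, Springer (1998).

[4] Dedieu, J.-P., and M.-H. Kim, *Newton's method for analytic systems of equations with constant rank derivatives*, J. Complexity **18**, 187–209 (2002).

[5] Dedieu, J.-P., and M. Shub, *Newton's method for overdetermined systems of equations*, Math. Comp. **69**, 1099–1115 (2000).

[6] Grigoriev, D., and M. Singer, *Solving ordinary differential equations in terms of series with real exponents*, Trans. Amer. Math. Soc. **327**, 329–351 (1991).

[7] Henry, D., *Geometric Theory of Semilinear Parabolic Equations*, Lecture Notes in Math. 840, Springer (1981).

[8] van der Hoeven, J., *Transseries and Real Differential Algebra*, Lecture Notes in Math. 1888, Springer (2006).

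[9] Josz, C., and L. Lai, *Lyapunov stability of the subgradient method with constant step size*, arXiv:2211.14850.

[10] Kato, T., *Perturbation Theory for Linear Operators*, 2nd ed., Springer (1976).

[11] Kozlov, V. V., and V. P. Palamodov, *On asymptotic solutions of the equations of classical mechanics*, Soviet Math. Dokl. **25**, 335–339 (1982).

[12] Levinson, N., *The asymptotic nature of solutions of linear systems of differential equations*, Duke Math. J. **15**, 111–126 (1948).

[13] López-Hernanz, L., J. Ribón, F. Sanz Sánchez, and L. Vivas, *Stable manifolds of biholomorphisms in $\mathbb C^n$ asymptotic to formal curves*, arXiv:2002.07102.

[14] Moussu, R., *Sur la dynamique des gradients. Existence de variétés invariantes*, Math. Ann. **307**, 445–460 (1997).

[15] Nash, J., *$C^1$ isometric imbeddings*, Ann. of Math. **60**, 383–396 (1954).

[16] Yuan, X., *Zero-energy asymptotic motions and Arnold's instability problem*, arXiv:2611.19880.

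[17] *Non-oscillation of real analytic gradient trajectories*, arXiv:2612.21513.

[18] *Resolution of the converse Lagrange–Dirichlet conjecture: Stability classification for locally definable potentials*, arXiv:2612.37970.
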